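\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[title]{appendix}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\Ge}{\widetilde{\mathcal{G}}}
\newcommand{\Lf}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\Vert\,#2)}
\newcommand{\err}{p_{\mathrm{err}}}

\begin{document}

\title{A short proof of the information-theoretic limits of Bayesian network structure learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ghoshal and Honorio gave explicit sample sizes below which no procedure recovers the structure of a Bayesian network with probability above $1/2$. Their theorem covers four ensembles of graphs: non-sparse, sparse, layered and sparse layered. We prove it from one application of Jensen's inequality and one explicit family of essential DAGs, built from a parity rule on in-degrees. The non-sparse threshold needs care, because the published value is twice what the published argument yields. We prove the published value when each conditional distribution depends on the graph only through the parents of its own node. We also show that it can fail otherwise. The other three thresholds, and half of the non-sparse one, hold without this condition.
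\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
The main theorem of Ghoshal and Honorio \cite[Theorem 2]{GH} bounds from below the number of samples needed to learn the directed acyclic graph (DAG) of a Bayesian network (BN). Its hypothesis is a single bound on a Kullback--Leibler (KL) divergence, so it applies to discrete and continuous networks alike. Its proof passes through an extension of Fano's inequality to latent variables, six lemmas and a corollary. We show that much less is needed.

\paragraph{Contribution.}
The proof is simplified in two places.

The first is the counting. In \cite{GH}, the DAGs that are alone in their Markov equivalence class are counted through an inclusion--exclusion recurrence. This is done once for non-sparse graphs and again for sparse graphs. We instead write down enough such DAGs. If all in-degrees are even, then no two differ by one, so no edge is covered and the DAG is alone in its class. For a fixed order of $m$ nodes there are $2^{\binom{m-1}{2}}$ such DAGs, which is exactly the bound in \cite{GH}. A small change handles all in-degree bounds at once.

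The second is the information theory. We fix the parameters and apply Jensen's inequality to one likelihood ratio. No entropy, mutual information, data processing, latent variable or exponential family estimate enters.

These two steps give everything that the argument of \cite{GH} gives for its main theorem. For the non-sparse ensemble, however, that argument yields only half of the threshold stated there. We settle the missing factor separately. The stated threshold holds for \emph{local} parameter maps (Theorem~\ref{thm:main}(b)), which suffices for every model class treated in \cite{GH}. It is false for unrestricted maps (Proposition~\ref{prop:counter}), so some such condition is unavoidable.

\section{Related Work}

Fano's method was applied to undirected graphical models by Santhanam and Wainwright \cite{SW}, and is surveyed by Scarlett and Cevher \cite{SC}. The closest work to this paper is \cite{GH}, from which we take the model, the thresholds, the count of layered graphs and the comparison with the edgeless network. Later lower bounds for directed models, such as those of Gao et al.\ \cite{GTA} and Oh et al.\ \cite{OHP}, also use Fano's method but concern particular linear models.

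The form of Fano's inequality that we use is not new. It follows from Proposition~4 of Gerchinovitz et al.\ \cite{GMS}, where the reference distribution may also vary with the hypothesis. Our proof of it is the usual Jensen step behind the Donsker--Varadhan formula \cite{DV}.

Verma and Pearl \cite{VP} characterized Markov equivalence, and Chickering \cite{Chi} described it through covered edges. Steinsky \cite{Ste} and Rizzi and Tomescu \cite{RT} gave recurrences for the number of essential DAGs. Schmid and Sly \cite{SS} showed that essential DAGs form a positive limiting fraction of all DAGs. We use Steinsky's count of sinks only for the extra factor of two. We know of no earlier source for the parity construction, Theorem~\ref{thm:main}(b) or Proposition~\ref{prop:counter}.

\section{Preliminaries}

Logarithms are natural. For a DAG $G$ on $[m]=\{1,\dots,m\}$, let $\pi_i=\pi_i(G)$ be the parent set of node $i$. A \emph{root} has no parents and a \emph{sink} has no children. A BN on $G$ is a distribution on $\mathcal{X}^m$ with density $P_G(x)=\prod_i P_i(x_i\mid x_{\pi_i})$. We use the same symbol for a distribution and its density.

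Two DAGs are \emph{Markov equivalent} if they encode the same conditional independences, and $[G]$ is the class of $G$. We use one classical result without proof: two DAGs are Markov equivalent if and only if they have the same skeleton and the same v-structures \cite{VP}. Here a v-structure is a triple $u\to v\leftarrow w$ with $u,w$ nonadjacent.

\begin{definition}
A DAG $G$ is \emph{essential} if $[G]=\{G\}$. An edge $u\to v$ is \emph{covered} if $\pi_v=\pi_u\cup\{u\}$.
\end{definition}

\begin{lemma}[Chickering \cite{Chi}]\label{lem:covered}
A DAG is essential if and only if it has no covered edge.
\end{lemma}

This standard fact is also used in \cite{GH}, without proof. Appendix~\ref{app:covered} recalls its proof for completeness.

\section{Problem Formulation}

Following \cite{GH}, the ensemble $\G$ is one of four sets of DAGs on $[m]$, where $m\ge3$.
\begin{itemize}
\item $\Ge_m$ is the set of essential DAGs.
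\item $\Ge_{m,k}$ is the set of essential DAGs with in-degrees at most $k$, where $2\le k\le m-1$. (The restriction $k\ge2$ is that of \cite[Lemma 2]{GH}, and no in-degree exceeds $m-1$.)
\item $\G^l_m$ is defined by a fixed partition of $[m]$ into $l\ge2$ layers of sizes $m_1,\dots,m_l$. It consists of the DAGs in which every edge goes from some layer $i+1$ to layer $i$.
\item $\G^l_{m,k}$ is the set of members of $\G^l_m$ with in-degrees at most $k$, where $k\ge1$.
\end{itemize}

A \emph{parameter map} $\Theta$ assigns conditional distributions $P_i$ to each $G\in\G$. It gives every root the same distribution $Q_0$, which may depend on $\Theta$ but not on $G$. Let $\Phi$ be a nonempty family of parameter maps.

The graph $G$ is uniform on $\G$, and $\Theta$ is drawn independently from a prior $\mu$ on $\Phi$. The data set $S$ consists of $n\ge1$ independent samples from $P_G$. A \emph{decoder} $\zeta$ maps $S$ to a member of $\G$, and the estimation error is
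\[
\err=\inf_\zeta\,\sup_\mu\,\Pr\{\zeta(S)\notin[G]\}.
\]

\begin{definition}
A parameter map is \emph{local} if, for each $i$, the conditional distribution $P_i$ depends on $G$ only through $\pi_i(G)$.
\end{definition}

\section{Main Results}

We first fix a parameter map and bound the probability of guessing $G$ exactly. Proofs for this section are in Appendices~\ref{app:main} and~\ref{app:dense}.

\begin{lemma}[Fano's inequality]\label{lem:fano}
Let $D,N>0$. Suppose that each $G\in\G$ is given a reference distribution $R_G$ with $\KL{P_G}{R_G}\le D$, and that there are at most $|\G|/N$ distinct references. If
\[
n\le\frac{\log(N/4)}{2D},
\]
then $\Pr\{\zeta(S)=G\}\le1/2$ for every decoder $\zeta$.
\end{lemma}

With a single reference, $N$ can be any lower bound on $|\G|$. It remains to find $N$ and $D$.

\paragraph{Enumerating DAGs.}
One bound serves for both essential ensembles. In it we allow $k=m$, so that $\Ge_{m,m}=\Ge_m$ and the product is empty.

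\begin{lemma}[Parity construction]\label{lem:count}
For $2\le k\le m$,
\[
|\Ge_{m,k}|\ \ge\ 2^{\binom{k-1}{2}}\prod_{j=k}^{m-1}\binom jk .
\]
\end{lemma}

\paragraph{Divergence Bounds.}
The hypothesis is Assumption~1 of \cite{GH}, where our $\Delta$ is called $\Delta_{\max}$.

\begin{assumption}\label{ass}
There is $\Delta>0$ such that, for all $\Theta\in\Phi$, $G\in\G$ and $i\in[m]$,
\[
\E_{X\sim P_G}\,\KL{P_i(\cdot\mid X_{\pi_i})}{Q_0}\le\Delta .
\]
\end{assumption}

\begin{remark}\label{rem:sym}
For exponential families, \cite{GH} imposes this bound on $(\eta_i-\eta_0)^{\top}(\E_{P_i}T-\E_{Q_0}T)$ in place of the divergence. Here $\eta_i,\eta_0$ are the natural parameters and $T$ is the sufficient statistic. Since $\log(P_i/Q_0)$ is $(\eta_i-\eta_0)^{\top}T$ plus a constant, that quantity equals $\KL{P_i}{Q_0}+\KL{Q_0}{P_i}$. This symmetric form therefore implies Assumption~\ref{ass}.
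\end{remark}

For $I\subseteq[m]$, let $R_{G,I}$ be the BN obtained from $P_G$ by replacing $P_i$ with $Q_0$ for each $i\in I$. The other factors cancel in the likelihood ratio, so
\begin{equation}\label{eq:kl}
\KL{P_G}{R_{G,I}}=\sum_{i\in I}\E_{X\sim P_G}\log\frac{P_i(X_i\mid X_{\pi_i})}{Q_0(X_i)}\le|I|\,\Delta .
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and define the thresholds of \cite[Theorem 2]{GH}:
\begin{align*}
\Lf(\Ge_m)&=\frac{\log2}{\Delta}\Big(\frac{m-3}{2}-\frac1m\Big),\\
\Lf(\Ge_{m,k})&=\frac{k\{\log(m-2)!-\log k!-(m-k-2)\log k\}+\{k(k-3)/2-1\}\log2}{2m\Delta},\\
\Lf(\G^l_m)&=\frac{\log 2}{2(m-m_l)\Delta}\Big(\sum_{i=1}^{l-1}m_im_{i+1}-2\Big),\\
\Lf(\G^l_{m,k})&=\frac{k\sum_{i=1}^{l-1}m_i\log(m_{i+1}/k)-2\log2}{2(m-m_l)\Delta}.
\end{align*}
\begin{enumerate}
\item[(a)] For $\G=\Ge_{m,k}$, $\G^l_m$ or $\G^l_{m,k}$, we have $\err\ge1/2$ whenever $n\le\Lf(\G)$. For $\G=\Ge_m$, we have $\err\ge1/2$ whenever $n\le\frac12\Lf(\Ge_m)$.
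\item[(b)] For $\G=\Ge_m$, if $\Phi$ contains at least one local map, then $\err\ge1/2$ whenever $n\le\Lf(\Ge_m)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The proof in \cite{GH} combines $\err\ge1-(nm\Delta+\log2)/\log|\Ge_m|$ with $|\Ge_m|\ge2^{m(m-3)/2+1}$. Solving for $n$ gives $\frac12\Lf(\Ge_m)$. Thus part (a) replaces that proof, and part (b) supplies a step missing from it. The next result shows that the condition in (b) cannot be dropped.
\end{remark}

\begin{proposition}\label{prop:counter}
Let $\Delta=0.3$ and let $m$ be sufficiently large. There is a parameter map $\Theta$ on $\Ge_m$, given by strictly positive probability tables, that satisfies Assumption~\ref{ass} even in the symmetric form of Remark~\ref{rem:sym}, and has the following property. For $\Phi=\{\Theta\}$ and $n=m$, we have $n\le\Lf(\Ge_m)$ but $\err<1/2$.
\end{proposition}

\section{Implications for Commonly Used Bayesian Networks}

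Each model class in \cite{GH} contains a local map. For conditional probability tables, choose the table of a node as a function of its parent set. For noisy-OR networks, fix the common failure probability. For logistic and Gaussian networks, choose the weight vector as a function of the parent set. In the Gaussian case, also fix the mean and variance parameters and use weights of Euclidean norm at most $1/\sqrt{2(m-1)}$. Such weights are admissible in \cite{GH} at every position of the topological order.

All four published thresholds therefore hold for these classes, with any $\Delta$ that satisfies Assumption~\ref{ass}.

\paragraph{Concluding Remarks.}
The factor of two does not affect any order of growth in \cite{GH}. It does separate two kinds of model. Under an unrestricted map, any node with a parent can disclose the entire graph. Under a local map, the conditional distribution of a node encodes only its own parents, so the nodes with the most candidate parents form a bottleneck.

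\begin{thebibliography}{99}
\small
\bibitem{GH} A. Ghoshal and J. Honorio. Information-theoretic limits of Bayesian network structure learning. In \emph{AISTATS}, 2017. arXiv:1601.07460.
\bibitem{SW} N. P. Santhanam and M. J. Wainwright. Information-theoretic limits of selecting binary graphical models in high dimensions. \emph{IEEE Transactions on Information Theory}, 58, 2012.
\bibitem{SC} J. Scarlett and V. Cevher. An introductory guide to Fano's inequality with applications in statistical estimation. arXiv:1901.00555, 2019.
\bibitem{GTA} M. Gao, W. M. Tai and B. Aragam. Optimal estimation of Gaussian DAG models. arXiv:2201.10548, 2022.
\bibitem{OHP} S. Oh, S. Han and G. Park. The statistical cost of causal discovery with feedback. arXiv:2609.34050, 2026.
\bibitem{GMS} S. Gerchinovitz, P. M\'enard and G. Stoltz. Fano's inequality for random variables. \emph{Statistical Science}, 35, 2020. Numbering as in arXiv:1702.05985.
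\bibitem{DV} M. D. Donsker and S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, IV. \emph{Communications on Pure and Applied Mathematics}, 36, 1983.
\bibitem{VP} T. Verma and J. Pearl. Equivalence and synthesis of causal models. In \emph{UAI}, 1990.
\bibitem{Chi} D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. In \emph{UAI}, 1995. arXiv:1302.4938.
\bibitem{Ste} B. Steinsky. Enumeration of labelled chain graphs and labelled essential directed acyclic graphs. \emph{Discrete Mathematics}, 270, 2003.
\bibitem{RT} R. Rizzi and A. I. Tomescu. Random generation of essential directed acyclic graphs. \emph{Rend. Istit. Mat. Univ. Trieste}, 53, Art.\ 22, 2021.
\bibitem{SS} D. Schmid and A. Sly. On the number and size of Markov equivalence classes of random directed acyclic graphs. arXiv:2209.04395, 2022.
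\end{thebibliography}

\begin{appendices}

\section{Proofs of Main Results}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:fano}]
Let $p=\Pr\{\zeta(S)=G\}$ and $Z=N^{\mathbf 1[\zeta(S)=G]}\,R_G^n(S)/P_G^n(S)$. Then
\[
\E Z\le\frac1{|\G|}\sum_{G\in\G}\big(1+N\,R_G^n\{\zeta=G\}\big)\le2,
\]
because the probabilities $R_G^n\{\zeta=G\}$ sum to at most $1$ over the graphs that share a reference. By Jensen's inequality,
\[
p\log N-nD\le\E\log Z\le\log2 .
\]
The bound on $n$ now gives $p\log N\le\frac12\log N$, and it also forces $N>4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Choose the parent sets $\pi_v\subseteq[v-1]$ as follows.
\begin{itemize}
\item For $v\le k$, take any set of even size. There are $2^{v-2}$ choices when $v\ge2$.
\item For $v>k$, take any $k$-set other than $[k]$, or the empty set. There are $\binom{v-1}{k}$ choices.
\end{itemize}
This gives the stated number of DAGs. A covered edge $u\to v$ would have $|\pi_v|=|\pi_u|+1$ and $u=\max\pi_v$. If $v\le k$, this contradicts parity. If $v>k$, then $\pi_v$ is a $k$-set other than $[k]$, so $u>k$. Hence $|\pi_u|$ is $0$ or $k$, and not $k-1$. By Lemma~\ref{lem:covered}, all these DAGs are essential.
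\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take $\mu$ to be a point mass at any $\Theta\in\Phi$. Distinct members of $\G$ are inequivalent, since they are either essential or determined by their skeletons. So the decoder succeeds only if $\zeta(S)=G$.

Let $I=[m]$ for the essential ensembles, and let $I$ be the set of nodes outside layer $l$ for the layered ones. Then $R_{G,I}=Q_0^m$ for every $G$. By \eqref{eq:kl}, Lemma~\ref{lem:fano} applies with this single reference and the following values.
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{llll}
\toprule
\G & N\le|\G| & D & \log(N/4)/(2D)\\
\midrule
\Ge_m & 2^{\binom{m-1}2} & m\Delta & \frac12\Lf(\Ge_m)\\
\Ge_{m,k} & 2^{\binom{k-1}2}\prod_{j=k}^{m-2}(j/k)^k & m\Delta & \Lf(\Ge_{m,k})\\
\G^l_m & \prod_{i<l}2^{m_im_{i+1}} & (m-m_l)\Delta & \Lf(\G^l_m)\\
\G^l_{m,k} & \prod_{i<l}(m_{i+1}/k)^{km_i} & (m-m_l)\Delta & \Lf(\G^l_{m,k})\\
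\bottomrule
\end{array}
\]
The first two values of $N$ come from Lemma~\ref{lem:count} and the bound $\binom jk\ge(j/k)^k\ge1$ for $j\ge k$. For the last two, each node of layer $i$ chooses its parents freely in layer $i+1$. It has $2^{m_{i+1}}$ choices, of which at least $(m_{i+1}/k)^k$ have size at most $k$ (trivially so if $m_{i+1}<k$).
\end{proof}

\section{Proofs for the Non-Sparse Constant}\label{app:dense}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The threshold is negative for $m=3$, so let $m\ge4$. Write $c_j=|\Ge_j|$, and take $\mu$ to be a point mass at a local map.

For each $G$, choose a sink $v$ of $G$ and a sink $u$ of $G-v$, and use the reference $R_{G,\{u,v\}}$. By locality, it is determined by the pair $\{u,v\}$ and the DAG $G-\{u,v\}$. That DAG is essential by Lemma~\ref{lem:covered}, since the remaining parent sets are unchanged. Thus Lemma~\ref{lem:fano} applies with $D=2\Delta$ and $N=c_m/\big(\binom m2c_{m-2}\big)$. We show below that
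\begin{equation}\label{eq:growth}
c_j\ge(j-1)\,2^{j-2}c_{j-1}\qquad(j\ge3).
\end{equation}
Apply this twice, and use the convexity bound $1-x\ge4^{-x}$ on $[0,\frac12]$. We get
\[
N\ge(1-2/m)\,4^{m-2}\ge4^{\,m-2-2/m},
\qquad\text{so}\qquad
\frac{\log(N/4)}{2D}\ge\Lf(\Ge_m).
\]

To prove \eqref{eq:growth}, we count sinks as in \cite{Ste}. A new sink can be attached to an essential DAG on $j$ nodes, keeping it essential, in exactly $a_j=2^j-j$ ways. Indeed, its parent set need only avoid the $j$ distinct sets $\pi_w\cup\{w\}$. So the members of $\Ge_j$ have $s_j=j\,a_{j-1}c_{j-1}$ sinks in total, and Bonferroni's inequality gives, for $j\ge3$,
\[
c_j\ge s_j-\binom j2a_{j-2}^2\,c_{j-2}=s_j-\frac j2\,a_{j-2}\,s_{j-1}.
\]
If $s_{j-1}\le2c_{j-1}$, it follows that
\[
c_j\ge j(a_{j-1}-a_{j-2})\,c_{j-1}=j(2^{j-2}-1)\,c_{j-1}\ge s_j/2 .
\]
Since $s_2=2=2c_2$, this holds for all $j\ge3$ by induction. It gives \eqref{eq:growth} for $j\ge4$, where $j\le2^{j-2}$. For $j=3$, the edgeless graph and the three v-structures show that $c_3\ge4=4c_2$.
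\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
We have $\Lf(\Ge_m)\sim(\log2)\,m/0.6$, which exceeds $m$ for large $m$.

Let the alphabet be $\Ge_m\cup\{*\}$, let $U$ be uniform on $\Ge_m$, and put
\[
\varepsilon=\frac{4}{5m^2},\qquad W_G=\Big(1-\frac1m\Big)\delta_G+\frac1m\,U .
\]
Give the roots the distribution $Q_0=(1-\varepsilon)\delta_*+\varepsilon U$. Give every other node the distribution $P_i=(1-\varepsilon)\delta_*+\varepsilon W_G$, whatever the values of its parents. Since $1/m\le W_G/U\le|\Ge_m|\le m!\,2^{\binom m2}$,
\[
\KL{P_i}{Q_0}+\KL{Q_0}{P_i}\le\varepsilon\log\big(m\cdot m!\,2^{\binom m2}\big)\longrightarrow\tfrac25\log2<0.3 .
\]

Few nodes are roots. A DAG with at least $t$ roots has a topological order that begins with $t$ of them, so there are at most $m!\,2^{\binom m2-\binom t2}$ such DAGs. By Lemma~\ref{lem:count}, $G$ is one of them with probability at most $m!\,2^{m-1-\binom t2}$. This tends to $0$ for $t=\lceil m^{2/3}\rceil$. By symmetry, each fixed node is a root with the same probability $o(1)$.

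Let the decoder output the first of the $m^2$ entries of $S$ that differs from $*$, and any graph if there is none. Such an entry exists with probability $1-(1-\varepsilon)^{m^2}\to1-e^{-4/5}$. Its position is independent of $G$. So, given that it exists, it belongs to a non-root and equals $G$ with probability $1-o(1)$. Hence $\err\le e^{-4/5}+o(1)$, and $e^{-4/5}<0.45$.
\end{proof}

\section{Proof of the Covered-Edge Criterion}\label{app:covered}

\begin{proof}[Proof of Lemma~\ref{lem:covered}, following \cite{Chi}]
Let $u\to v$ be covered. Reversing it creates no cycle, since any other directed path from $u$ to $v$ would pass through a parent of $u$. The edge lies in no v-structure before or after the reversal. So $G$ is not essential.

Conversely, let $H\ne G$ be equivalent to $G$, and number the nodes in a topological order of $G$. Among the edges $u\to v$ of $G$ that are reversed in $H$, choose one with $v$ least and then $u$ greatest.

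If $w\in\pi_u$, then $H$ contains $w\to u\leftarrow v$, which is not a v-structure of $G$. So $w$ and $v$ are adjacent, and $w\in\pi_v$.

If $w\in\pi_v\setminus\{u\}$, then $G$ contains $u\to v\leftarrow w$, which is not a v-structure of $H$. So $w$ and $u$ are adjacent. If $w>u$, the choice of $u$ and $v$ would put the cycle $u\to w\to v\to u$ in $H$. Hence $w\in\pi_u$, and $u\to v$ is covered.
\end{proof}

\end{appendices}
\end{document}
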